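\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}

\title{Rate-Optimal Sparse Deep Learning at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsity makes an over-parameterized deep neural network (DNN) statistically tractable, but the known Bayesian guarantees deteriorate with depth. For a mixture Gaussian prior, Sun, Song and Liang stated the squared posterior contraction rate $\varpi^2+\{rH\log n+r\log\overline L+s\log p\}/n$. Here $H$, $\overline L$ and $p$ are the depth, width and input dimension, and $\varpi$ is the error of an approximating network with $r$ connections and $s$ inputs. We improve this to $\varpi^2+\{r\log(n\kappa)+s\log p\}/n$, where $\kappa$ measures the sensitivity of that one network to weight noise. Under the earlier assumptions $\log\kappa=O(H\log n)$, and for large families of networks $\log\kappa=O(\log n)$ at every depth. The rate is attained adaptively, without tempering the likelihood, by a hierarchical mixture Gaussian prior that discounts sensitive networks. A minimax lower bound matches it up to a constant. We also show that the original prior specification cannot attain this rate, and that its posterior can be inconsistent in ultra-high dimension, contrary to the original theorem.
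\end{abstract}

\section{Introduction}

Modern deep neural networks (DNNs) have far more parameters than there are observations to fit them. A standard response is to look for a sparse subnetwork, in the hope that the statistical error will depend only on the number of connections retained. \citet{SSL} developed this idea for a prior that makes each weight a mixture of a narrow Gaussian (the spike) and a wide one (the slab). Their main result, Theorem 2.1 of that paper, states that the posterior contracts in Hellinger distance at the squared rate
\begin{equation}\label{old}
\varpi^2+\frac{rH\log n+r\log\overline L+s\log p}{n}.
\end{equation}
Here $n$ is the sample size, $H$ the depth, $\overline L$ the largest hidden width and $p$ the input dimension. The target is approximated within $\varpi$ by a network with $r$ connections, $s$ inputs and polynomially bounded weights. The theorem also needs a spike variance of order $n^{-cH}$ or smaller. This raises two questions: (i) must every connection be charged for the depth and width of the whole architecture? and (ii) what is the best possible rate, and can a posterior attain it without knowledge of the target?

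On the frequentist side, the product of sparsity and depth appears in the risk bound of \citet{SH}, and \citet{OB} proved lower bounds on the covering numbers from which it arises. \citet{Nagler} removed the logarithmic losses for H\"older targets by improving the approximation step. \citet{FG} obtained an additive cost for variable selection. Bounds that count parameters and depend logarithmically on a Lipschitz constant are also known, see e.g.\ \citet{LS}. Closest to our use of layer norms are \citet{Shi}, who penalize their product in least squares with deep networks of fixed width.

On the Bayesian side, \citet{PR}, \citet{KK} and \citet{LLPJ} obtained nearly minimax rates over smoothness classes. Their proofs follow \citet{GGV} and bound the entropy of a sieve of networks, which brings in the depth. Tempering the likelihood avoids the entropy condition \citep{WH,BPY}. It has been used for networks by \citet{CA}, whose oracle inequality still contains the product $rH$, and by \citet{CE} and \citet{NWA}. \citet{JV} avoid the extra depth factor on average over networks drawn from the prior. We know of no earlier contraction theorem that avoids it for an individual sparse target and the untempered likelihood.

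This paper replaces (\ref{old}) by
\begin{equation}\label{new}
\epsilon_n^2=\varpi^2+\frac{r\log(n\kappa)+s\log p}{n},
\end{equation}
where $\kappa$ measures the sensitivity of the approximating network. The rate is never of larger order than (\ref{old}), and it can be smaller by a power of $n$. We prove it for two modifications of a hierarchical mixture Gaussian prior. The first restricts a product of layer norms and does not involve the data. The second favors networks that agree with a noisy copy of themselves on the training inputs. It covers many more targets and needs no assumption on the activation function. We then prove a matching minimax lower bound, and show that the posterior of \citet{SSL} can be inconsistent when (\ref{new}) tends to zero polynomially fast.

Tolerance of weight noise is a familiar measure of complexity \citep{HS,DR}, and agreement between noisy copies is a known training penalty \citep{BAP}. The new step here is an inequality, Lemma \ref{num}, which shows that such agreement can replace the entropy condition. Its proof uses the square-root technique of \citet{Walker}.

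Section 2 gives the priors and the results, and Section 3 discusses their limits. All proofs are in the supplementary material.

\section{Rate-Optimal Sparse DNNs: Theory}

\subsection{Bayesian Sparse DNNs with a Hierarchical Mixture Gaussian Prior}\label{priors}

The data $D_n=(x_i,y_i)_{i\le n}$ are i.i.d., with law $P^*$ and expectation $E^*$. The input has law $P_x$, and $\|\cdot\|$ is the norm of $L^2(P_x)$. Given $x$, the response has density $f(y|\mu^*(x))$ with respect to a base measure, where
\[
f(y|u)=\exp\{uy-\Phi(u)\}.
\]
We take $\Phi(u)=u^2/2$ for normal regression with unit variance, and $\Phi(u)=\log(1+e^u)$ for logistic regression. A DNN with $H$ layers and a measurable activation $\psi$ computes
\[
\mu_\beta(x)=w^H\psi\big[\cdots\psi[w^1x+b^1]\cdots\big]+b^H .
\]
Its $K$ weights and biases $\beta_c$ are called connections. We write $d=d(p_\beta,p_{\mu^*})$ for the Hellinger distance between the joint laws of $(x,y)$ under $\mu_\beta$ and $\mu^*$, so that $d^2=\int(\sqrt{p_\beta}-\sqrt{p_{\mu^*}})^2\le2$. The \emph{gain} of the network is
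\[
\Gamma(\beta)=\prod_{h=1}^H\max\Big\{1,\ \max_i\sum_j|w^h_{ij}|\Big\}.
\]

In a mixture Gaussian prior, a set $\gamma$ of connections is selected, and then, independently,
\begin{equation}\label{mix}
\beta_c\sim N(0,\sigma_1^2)\quad(c\in\gamma),\qquad \beta_c\sim N(0,\sigma_0^2)\quad(c\notin\gamma).
\end{equation}
The \emph{i.i.d.\ prior} of \citet{SSL} selects each connection independently with probability $\lambda$. Our \emph{hierarchical prior} chooses $\gamma$ and the variances as follows.
\begin{enumerate}
\item Draw an integer $m\ge2$ with probability proportional to $m^{-4}$. Put
\[
k_m=(nm)^9,\qquad \sigma_1=m,\qquad \sigma_0=1/(k_mK),\qquad \delta=1/(mk_m).
\]
\item Draw a set $S$ of inputs, including each independently with probability $(2p)^{-2}$.
\item Never select a weight that leaves an input outside $S$. Select every other connection $c$ independently with probability $\lambda_c=\delta/(2n_c^4)$. Here $n_c=nij$ for a weight from unit $j$ of a hidden layer to unit $i$ of the next layer, and $n_c=ni$ for a bias or first-layer weight of unit $i$.
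\end{enumerate}
Input-level indicators are used for networks by \citet{Zhu}, and hyperparameters that decay with the unit index by \citet{CE}.

For a given $\delta\in(0,1)$, a draw from (\ref{mix}) can be written as
\begin{equation}\label{rep}
\beta_c=\vartheta_c+\delta\sigma_1z_c\quad(c\in\gamma),\qquad \beta_c=\sigma_0z_c\quad(c\notin\gamma),
\end{equation}
with independent $\vartheta_c\sim N(0,(1-\delta^2)\sigma_1^2)$ and $z_c\sim N(0,1)$. The \emph{replica} $\beta'$ is obtained by redrawing $z$ and keeping everything else. It does not enter the likelihood. Let $\pi$ be the joint prior of all these variables, and put
\[
\Delta^2=\frac1n\sum_{i=1}^n\{\mu_\beta(x_i)-\mu_{\beta'}(x_i)\}^2 .
\]
The two modified priors are
\[
d\pi^\Gamma\propto 1\{\Gamma(\beta)\le m\}\,d\pi,\qquad d\pi^\Delta\propto e^{-n\Delta^2}d\pi .
\]
The first is independent of the data. The second depends on the inputs but not on the responses. Both are updated by the usual Bayes formula.

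\subsection{Posterior Contraction}

We work under the following assumptions, in which every quantity may depend on $n$.
\begin{enumerate}
\item[A.1] The input lies in $[-1,1]^p$, $n\ge2$ and $H\le n$.
\item[A.2] Some network $\theta$ in the given architecture has at most $r$ nonzero connections, uses at most $s$ inputs, and satisfies $\|\mu_\theta-\mu^*\|\le\varpi$ and $\|\theta\|_\infty\le\kappa$. Here $1\le r\le n$ and $\kappa\ge1$.
\item[A.3] The activation is 1-Lipschitz and $|\psi(0)|\le n$.
\end{enumerate}

Let $\theta^{[k]}$ be obtained by adding independent $N(0,k^{-2})$ noise to the nonzero entries of $\theta$ and $N(0,(kK)^{-2})$ noise to the others. Put $v_k(x)=E|\mu_{\theta^{[k]}}(x)-\mu_\theta(x)|^2$. We call $\theta$ \emph{$\kappa$-stable} if $\int v_k\,dP_x\le1/n$ for all integers $k\ge\kappa$. We call it \emph{uniformly $\kappa$-stable} if $\sup_xv_k(x)\le1/n$ for those $k$.

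\begin{lemma}\label{stable}
Assume A.1, and let $\theta$ have at most $r\le n$ nonzero connections.
\begin{itemize}
\item[(i)] Under A.3, $\theta$ is uniformly $\kappa$-stable for $\kappa=9\sqrt n\,H(r+1)(1+|\psi(0)|+\|\theta\|_\infty)\Gamma(\theta)$.
\item[(ii)] Let $\psi$ be ReLU, and let every unit satisfy $\sum_j(w^h_{ij})^2\le2$ and $|b_i^h|\le1$. If the connections are given independent uniform signs, then $\theta$ is $8n^5$-stable with probability at least $1-1/n$.
\item[(iii)] Let $\psi(u)=\max\{-1,\min(1,u)\}$. Suppose that, $P_x$-almost surely, each hidden unit with a nonzero outgoing weight has a pre-activation of absolute value at least 2. Then $\theta$ is $\kappa$-stable for $\kappa=\sqrt n\,(r+1)(2\|\theta\|_1+1)$.
\end{itemize}
\end{lemma}

By part (i), polynomial gain and weights imply stability with a polynomial $\kappa$. The gain is polynomial, for example, when all absolute row sums are at most $1+O(\log n/H)$. Part (ii) concerns the scaling of \citet{He}, and part (iii) includes all layered Boolean circuits on $\pm1$ inputs. In these two cases $\kappa$ is polynomial although the gain may be exponential in $H$.

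Throughout, $C$ denotes a positive universal constant whose value may change.

\begin{theorem}\label{main}
Assume A.1 and A.2, let $\pi$ be the hierarchical prior, and define $\epsilon_n$ by (\ref{new}). Consider either of the following cases:
\begin{itemize}
\item[(i)] A.3 holds, $\Gamma(\theta)\le\kappa$, and $\tilde\pi=\pi^\Gamma$;
\item[(ii)] $\theta$ is $\kappa$-stable and $\tilde\pi=\pi^\Delta$.
\end{itemize}
Then, for both normal and logistic regression,
\begin{equation}\label{risk}
E^*\int\Big\{d^2+\frac{|\gamma|\log n+|S|\log p}{n}\Big\}\,d\tilde\pi(\cdot|D_n)\le C\epsilon_n^2 .
\end{equation}
Suppose also that $\|\mu_\theta-\mu^*\|_\infty\le F$ for some $F\ge1$ and, in case (ii), that the stability is uniform. Then
\begin{equation}\label{tail}
E^*\tilde\pi(d>\epsilon\,|D_n)\le C\exp\{-n\epsilon^2/(CF^2)\}\qquad\text{for all }\epsilon\ge C\epsilon_n .
\end{equation}
\end{theorem}

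\begin{remark}
Under the assumptions of \citet{SSL}, $\|\theta\|_\infty\le E_n=n^{O(1)}$, so $\Gamma(\theta)\le(rE_n)^H$. Both cases then apply with $\log(n\kappa)=O(H\log n)$, and give (\ref{old}) without its width term. When $\kappa$ is polynomial in $n$, the factor $H$ disappears too. Bound (\ref{tail}) has the exponential form of their conclusion, whose proof also uses a pointwise bound on the approximation error.
\end{remark}

\begin{remark}
For polynomial $\kappa$ and $\varpi\to0$, the posterior is consistent whenever $r\log n+s\log p=o(n)$. If $r\asymp H$, this allows depth $o(n/\log n)$, whereas (\ref{old}) requires $H=o(\sqrt n)$. The priors do not depend on $r$, $s$, $\kappa$ or $\varpi$, so (\ref{risk}) may be minimized over $\theta$. It also bounds the numbers of selected connections and inputs.
\end{remark}

The same method applies to the i.i.d.\ prior, with no condition that ties the hyperparameters to the depth. The layered form is not needed either, so convolutional and residual networks are included.

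\begin{theorem}\label{iid}
Let $\mu_\beta(x)$ be any measurable function of $x$ and $\beta\in\mathbb R^K$. Let $\pi$ be the i.i.d.\ prior with $\delta=\sigma_0/\sigma_1\le1/2$ and $0<\lambda\le\delta/(2K^2)$. For any $\theta$ with at most $r\ge1$ nonzero entries, and $z\sim N(0,I_K)$, put
\[
\epsilon_n^2=E\|\mu_{\theta+\sigma_0z}-\mu^*\|^2+\frac{r\log(1/\lambda)+\|\theta\|_2^2/\sigma_1^2}{n}.
\]
Then $E^*\int d^2\,d\pi^\Delta(\cdot|D_n)\le C\epsilon_n^2$.
\end{theorem}

\subsection{Contraction under the Unmodified Prior}

The next theorem describes what remains true for the mixture Gaussian prior $\pi$ itself.

\begin{theorem}\label{plain}
In the setting of Theorem \ref{main} or Theorem \ref{iid}, with the corresponding $\epsilon_n$,
\begin{itemize}
\item[(i)] $E^*\int(d^2-\Delta^2)_+\,d\pi(\cdot|D_n)\le C\epsilon_n^2$;
\item[(ii)] for normal regression, $E^*\int d^4\,d\pi(\cdot|D_n)\le C\epsilon_n^2$.
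\end{itemize}
Under A.1--A.3 alone,
\begin{itemize}
\item[(iii)] if the hierarchical prior uses $k_m=(nm)^{3H+8}$, then (\ref{risk}) holds with $\tilde\pi=\pi$ and $\epsilon_n^2=\varpi^2+\{rH\log(n\kappa)+s\log p\}/n$. So does (\ref{tail}) when $\|\mu_\theta-\mu^*\|_\infty\le F$.
\end{itemize}
\end{theorem}

Part (i) bounds the error of a posterior draw by the oracle rate plus the observable quantity $\Delta^2$. By part (ii), in normal regression the unmodified posterior is consistent whenever $\epsilon_n\to0$, though our bound on its rate is slower. Part (iii) gives (\ref{old}) without the width term in both models.

\subsection{Optimality of the Rate}

In this subsection $\psi$ is ReLU, $P_x$ is uniform on $[-1,1]^p$, and either regression model may be used. Let $\mathcal F$ consist of the functions $\mu_\theta$ for which $\theta$ has at most $r$ nonzero connections and $s$ inputs, is uniformly $\kappa$-stable, and satisfies $\|\theta\|_\infty\le n$ and $\Gamma(\theta)\le\kappa$.

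\begin{theorem}\label{lower}
Fix $a\in(0,1)$. Suppose that $n^a\le r\le n$, $8\le H\le r/16$, $2\le s\le\min(p,r/2)$, $\kappa\ge n^9$, and all hidden widths are at least $r$. There is $c_a>0$ such that, for all sufficiently large $n$,
\[
\inf_{\hat p}\sup_{\mu^*\in\mathcal F}E^*d^2(\hat p,p_{\mu^*})\ge c_a\min\Big\{1,\ \frac{r\min\{\log\kappa,\ \log n+H\log(r/H)\}+s\log p}{n}\Big\},
\]
where the infimum is over all estimators, possibly randomized.
\end{theorem}

\begin{remark}
Theorem \ref{main} is therefore minimax optimal over $\mathcal F$, logarithms included, whenever $\log\kappa=O(\log n+H\log(r/H))$. If $r\ge Hn^a$, it is optimal for every $\kappa\ge n^9$, because the networks in $\mathcal F$ have gain at most $n^{2H}$. In particular, the factor $H$ cannot be removed without some measure of sensitivity.
\end{remark}

Finally we return to the original prior. With the weight bound $E_n=n$, the conditions in Theorem 2.1 of \citet{SSL} imply, in the two examples below and for large $n$,
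\begin{equation}\label{their}
\lambda\lesssim K^{-1}(n^H\overline Lp)^{-\tau},\qquad \sigma_1\ge1,\qquad \sigma_0\lesssim n^{-1/2}K^{-1}(n^{3/2}\sigma_1/H)^{-H},
\end{equation}
for a constant $\tau>0$. (We read their $\sigma_{1,0}$ as $\sigma_1$.) Let $\Lambda(u)=\operatorname{dist}(u,2\mathbb Z)$ be the triangle wave.

\begin{theorem}\label{fail}
Let all hidden widths equal $n$, and let $\mu^*(x)=\Lambda(q(x^{(1)}+1)/2)$, where $x^{(1)}$ is the first coordinate. Consider
\[
\text{(a) } H=2,\ \ p=\lceil e^{n^{3/4}}\rceil,\ \ q=\lceil\sqrt n\rceil;\qquad \text{(b) } H=\lceil n^{2/3}\rceil,\ \ p=q=1 .
\]
There is $c>0$ such that, in both cases, every i.i.d.\ prior satisfying (\ref{their}) has $E^*\pi(d\le c\,|D_n)\to0$. In contrast, Theorem \ref{main} applies with $\epsilon_n^2=O(n^{-1/4})$ in (a) and $\epsilon_n^2=O(n^{-1/3}\log n)$ in (b).
\end{theorem}

\begin{remark}
Example (b) shows that the original posterior really suffers from depth, even for a linear target. Example (a) satisfies the assumptions of \citet{SSL}, and (\ref{old}) is $O(n^{-1/4})$ there, so their theorem fails as stated in ultra-high dimension. Their proof bounds the negative log prior density at a nonzero weight by $O(H\log n+\log\overline L)$. That density contains the factor $\lambda$, however, and $\log(1/\lambda)\gtrsim\log p$. Their prior thus charges $\log p$ for every connection, while ours charges it once for each selected input.
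\end{remark}

\section{Discussion}

The cost of a connection in a sparse DNN is the logarithm of the precision to which the target needs it. Depth matters only when it raises that precision. One prior adapts to the precision, the sparsity and the relevant inputs together, and attains the minimax rate in the range of Theorem \ref{lower} described above.

Both modifications are simple to evaluate. The gain needs one pass over the weights. The term $n\Delta^2$ is a sum over observations and needs one further forward pass. We make no claim about the running time of a sampler or an optimizer.

Two questions remain open. We do not know whether the unmodified posterior attains (\ref{new}) in full; by Theorem \ref{plain}(i), it would suffice to bound the posterior mean of $\Delta^2$. Our upper and lower bounds also differ for very sensitive networks with $r/H=n^{o(1)}$.

\newpage
\section*{Supplementary Material}
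\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

Section S1 proves the contraction theorems and Section S2 the lower bounds. Section S3 contains the perturbation bounds on which both rely.

\section{Proofs on Posterior Contraction}

\subsection{Basic Formulas}

Let $R=\prod_if(y_i|\mu_\beta(x_i))/f(y_i|\mu^*(x_i))$, and define $R'$ in the same way from $\beta'$. In both models $0<\Phi''\le1$, so
\[
\int\frac{f(y|u)^2}{f(y|u')}=\exp\{\Phi(2u-u')-2\Phi(u)+\Phi(u')\}\le e^{(u-u')^2}.
\]
For fixed $\beta$ and $\beta'$ we therefore have
\begin{equation}\label{moments}
E^*R=1,\qquad E^*\sqrt R=(1-d^2/2)^n\le e^{-nd^2/2},\qquad E^*\big[e^{-n\Delta^2}R^2/R'\big]\le1,
\end{equation}
where the last bound follows by conditioning on the inputs.

\begin{lemma}\label{den}
Fix the inputs and $t>0$. Let $G$ be a parameter event on which $\sum_i\{\mu_\beta(x_i)-\mu^*(x_i)\}^2\le t$. With conditional probability at least $1-e^{-t}$, we have $\int_GR\,d\pi\ge e^{-2t}\pi(G)$.
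\end{lemma}

\begin{proof}
Assume $\pi(G)>0$. Put $g_i=\mu_\beta(x_i)-\mu^*(x_i)$ and $\varepsilon_i=y_i-\Phi'(\mu^*(x_i))$. Since $\Phi''\le1$, we have $\log R\ge\sum_i\varepsilon_ig_i-t/2$ on $G$, and $E^*[e^{u\varepsilon_i}|x_i]\le e^{u^2/2}$. Let $\bar g_i$ be the mean of $g_i$ under $\pi(\cdot|G)$, so that $\sum_i\bar g_i^2\le t$. Jensen's inequality gives
\[
\int_GR\,d\pi\ge\pi(G)\exp\Big\{\sum_i\varepsilon_i\bar g_i-t/2\Big\}.
\]
The sum is below $-3t/2$ with probability at most $e^{-9t/8}$.
\end{proof}

\subsection{Contraction for General Mixture Gaussian Priors}

Consider any prior that draws a label $\xi$ from a countable set, lets $\xi$ determine $(\gamma,\sigma_0,\sigma_1,\delta)$, and draws $(\beta,\beta')$ by (\ref{rep}). Put
\[
J(\xi)=\log\{1/\pi(\xi)\}+|\gamma|\log(2/\delta).
\]
We use the following conditions, in which $Q$ and $\mathcal T$ do not depend on the data.
\begin{itemize}
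\item[(a)] $\sum_\xi\pi(\xi)e^{J(\xi)/2}=\sum_\xi\pi(\xi)^{1/2}(2/\delta)^{|\gamma|/2}\le e^5$.
\item[(b)] A probability measure $Q$ on $(\xi,\beta)$ satisfies $Q\le e^N\pi$.
\item[(c)] An event $\mathcal T$ determined by $(\xi,\beta)$ satisfies $Q(\mathcal T)\ge3/4$ and $\pi(Z)\le3e^{-n}$, where
$Z=\mathcal T\cap\{|\gamma|\le n\}\cap\{\|\mu_\beta-\mu_{\beta'}\|_\infty^2>1/n\}$.
\end{itemize}
Write $v(x)=\int|\mu_\beta(x)-\mu^*(x)|^2dQ$ and $\varrho(t)=P^*\{2\sum_iv(x_i)>t\}$.

\begin{theorem}\label{general}
Assume (a) and (b). For $t\ge N+5$, each of the following has expectation at most $11e^{-t}+\varrho(t)$:
\begin{itemize}
\item[(i)] $\pi^\Delta(J>22t\text{ or }nd^2>76t\,|D_n)$;
\item[(ii)] $\pi(J>22t\text{ or }n(d^2-\Delta^2)>76t\,|D_n)$;
\item[(iii)] $\pi(nd^4>49t\,|D_n)$, for normal regression;
\item[(iv)] $\pi(J>22t\text{ or }nd^2>77t\,|\mathcal T,D_n)$, if (c) holds.
\end{itemize}
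\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{num}
Assume (a) and let $t\ge5$. With probability at least $1-4e^{-t}$,
\[
\int_{J>22t}R\,d\pi\le e^{-9t},\qquad \int_{J\le22t}R\,e^{n(d^2-\Delta^2)/3}\,d\pi\le e^{49t/3}.
\]
\end{lemma}

\begin{proof}
By (a), $\pi(J>22t)\le e^{5-11t}\le e^{-10t}$. Since $E^*R=1$, the first bound fails with probability at most $e^{-t}$.

For the second bound we dominate the law of $(\beta,\beta')$ by a product measure. For $c\in\gamma$, the covariance matrix of $(\beta_c,\beta_c')$ has eigenvalues $\sigma_1^2\delta^2$ and $\sigma_1^2(2-\delta^2)$. Its density at $(u,u')$ is thus at most
\[
\frac{1}{2\pi\sigma_1^2\delta}\exp\Big\{-\frac{u^2+u'^2}{4\sigma_1^2}\Big\},
\]
which is $2/\delta$ times a product of two $N(0,2\sigma_1^2)$ densities. For $c\notin\gamma$ the two coordinates are independent. Let $\nu_\xi$ be the law (\ref{mix}) with $\sigma_1^2$ doubled, and let $\nu=\sum_\xi\pi(\xi)\nu_\xi$. The law of $(\beta,\beta')$, restricted to $\{J\le22t\}$, is at most
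\begin{equation}\label{dom}
\sum_{\xi:J(\xi)\le22t}e^{J(\xi)}\pi(\xi)^2\,\nu_\xi\otimes\nu_\xi\le e^{22t}\,\nu\otimes\nu .
\end{equation}
Now factor the integrand as
\[
R\,e^{n(d^2-\Delta^2)/3}=\Big(\sqrt R\,e^{nd^2/2}\cdot\sqrt{R'}\Big)^{2/3}\Big(e^{-n\Delta^2}R^2/R'\Big)^{1/3}.
\]
By H\"older's inequality and (\ref{dom}), the second integral is at most $(e^{22t}U_1U_2)^{2/3}U_3^{1/3}$, where
\[
U_1=\int\sqrt R\,e^{nd^2/2}d\nu,\qquad U_2=\int\sqrt R\,d\nu,\qquad U_3=\int e^{-n\Delta^2}\frac{R^2}{R'}\,d\pi .
\]
Each $U_j$ has expectation at most 1 by (\ref{moments}). With probability at least $1-3e^{-t}$ all three are at most $e^t$, which gives $e^{49t/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
At a cost of $\varrho(t)$, restrict to inputs with $2\sum_iv(x_i)\le t$. Let $G$ be the set of $\beta$ with $\sum_i\{\mu_\beta(x_i)-\mu^*(x_i)\}^2\le t$. Markov's inequality gives $Q(G)\ge1/2$, so $\pi(G)\ge e^{-t}$. Given $(\xi,\vartheta)$, the vectors $\beta$ and $\beta'$ are i.i.d. By Jensen's inequality they both lie in $G$ with prior probability at least $\pi(G)^2\ge e^{-2t}$, and then $n\Delta^2\le4t$. Lemma \ref{den} shows that, except with probability $e^{-t}$,
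\begin{equation}\label{denom}
\int R\,d\pi\ge\int Re^{-n\Delta^2}d\pi\ge e^{-8t}.
\end{equation}

\emph{Parts (i) and (ii).} On the event of Lemma \ref{num}, both
\[
\int_{J\le22t,\ nd^2>76t}Re^{-n\Delta^2}d\pi\qquad\text{and}\qquad\int_{J\le22t,\ n(d^2-\Delta^2)>76t}R\,d\pi
\]
are at most $e^{(49-76)t/3}=e^{-9t}$. Add the contribution of $\{J>22t\}$ and divide by (\ref{denom}). Each posterior probability is at most $2e^{-t}$, outside an event of probability $5e^{-t}$.

\emph{Part (iii).} We use a single bounded test statistic, in the manner of \citet{Schwartz}. Let $U=n^{-1}\sum_i\exp\{-(y_i-\mu^*(x_i))^2/6\}$. Under the data law $P_\beta$ generated by $\mu_\beta$, its mean is
\[
\frac{\sqrt3}{2}\int e^{-(\mu_\beta-\mu^*)^2/8}dP_x=\frac{\sqrt3}{2}\Big(1-\frac{d^2}{2}\Big).
\]
Let $\mathcal A=\{U\ge\sqrt3/2-\sqrt{t/(2n)}\}$. Hoeffding's inequality gives $P^*(\mathcal A^c)\le e^{-t}$. When $nd^4>49t$, it also gives
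\[
E^*[R1_{\mathcal A}]=P_\beta(\mathcal A)\le\exp\{-2t(7\sqrt3/4-1/\sqrt2)^2\}\le e^{-9t}.
\]
Integrating over such $\beta$ and using (\ref{denom}) yields the bound $3e^{-t}$.

\emph{Part (iv).} Since $Q(G\cap\mathcal T)\ge1/4$, we have $\pi(G\cap\mathcal T)\ge e^{-t}$. By Lemma \ref{den}, $\int_{\mathcal T}R\,d\pi\ge e^{-3t}$ except with probability $e^{-t}$. If $77t\ge2n$, the event $nd^2>77t$ is empty, and Lemma \ref{num} finishes the proof.

Otherwise $t<n/38$, and $J\le22t$ implies $|\gamma|\le22t/\log2\le n$. Thus $n\Delta^2\le1$ on $(\mathcal T\cap\{J\le22t\})\setminus Z$, where $nd^2>77t$ consequently implies $n(d^2-\Delta^2)>76t$. Moreover $\int_ZR\,d\pi\le e^{-9t}$ except with probability $3e^{9t-n}\le3e^{-t}$. The numerator is therefore at most $3e^{-9t}$. The posterior probability is at most $3e^{-t}$, outside an event of probability $8e^{-t}$.
\end{proof}

We record two consequences. If a variable $Y\ge0$ satisfies $E^*\tilde\pi(Y>C_0t|D_n)\le11e^{-t}+\varrho(t)$ for all $t\ge N+5$, integration over $t$ gives
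\begin{equation}\label{integrate}
E^*\int Y\,d\tilde\pi(\cdot|D_n)\le C_0\Big(N+6+2n\int v\,dP_x\Big).
\end{equation}
If $v\le\bar F$, then the inequality $e^u\le1+2u$ on $[0,1]$ gives
\begin{equation}\label{chern}
\varrho(t)\le\exp\Big\{-\frac{t}{2\bar F}+\frac{2n}{\bar F}\int v\,dP_x\Big\}\le e^{-t/(4\bar F)}\qquad\text{for }t\ge8n\int v\,dP_x .
\end{equation}

\subsection{Proofs of Theorems \ref{main}--\ref{plain}}

If $\sigma^2\le\sigma_1^2/2$, the inequality $u^2\le2\theta_c^2+2(u-\theta_c)^2$ shows that, as measures,
\begin{equation}\label{ratio}
N(\theta_c,\sigma^2)\le(\sigma_1/\sigma)\,e^{\theta_c^2/\sigma_1^2}\,N(0,\sigma_1^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
We apply Theorem \ref{general} with $\xi=(m,S,\gamma)$.

\emph{Condition (a).} Over the connections that can be selected,
\[
\sum_cn_c^{-2}\le(6H+2|S|)/n^2\le3+|S|/2 .
\]
Hence $\sum_\gamma\pi(\gamma|m,S)^{1/2}(2/\delta)^{|\gamma|/2}\le\prod_c(1+n_c^{-2})\le e^{3+|S|/2}$. Next,
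\[
\sum_S\pi(S)^{1/2}e^{|S|/2}\le\{1+\sqrt e/(2p)\}^p\le e .
\]
Finally $m^{-4}\le\pi(m)\le16m^{-4}$, so $\sum_m\pi(m)^{1/2}\le4\sum_{m\ge2}m^{-2}\le e$. These three bounds give (a).

\emph{Condition (b).} Permuting the units of a hidden layer changes neither $\mu_\theta$, nor the gain, nor stability. The nonzero connections touch at most $r$ units in each layer, so we may assume $n_c\le n^3$ for all of them. Let $\gamma$ be the support of $\theta$, let $S$ be its set of inputs, and let $m=\lceil3\kappa\rceil$. Then $|S|\le\min(r,s)$, and
\[
\pi(S)\ge\tfrac34(2p)^{-2|S|},\qquad \pi(\gamma|m,S)\ge\{\delta/(2n^{12})\}^r\,e^{-3-|S|/2},
\]
where we used $1-\lambda_c\ge e^{-2\lambda_c}\ge\exp(-n_c^{-2})$. Let $Q$ fix this label and give $\beta$ the law of $\theta^{[k_m]}$. Outside $\gamma$ this is the prior law. On $\gamma$, (\ref{ratio}) costs a factor of at most $(emk_m)^r$. Since $k_m\ge nm$, condition (b) holds with
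\begin{equation}\label{N}
N\le C(r\log k_m+s\log p).
\end{equation}
Here $\log k_m\le C\log(n\kappa)$.

In case (i), Lemma \ref{stable}(i) shows that $\theta$ is uniformly stable with constant $54n^{7/2}\kappa^2\le k_m$. In case (ii), $\kappa\le k_m$. Since $v\le2(\mu_\theta-\mu^*)^2+2v_{k_m}$, both cases give $\int v\,dP_x\le2\varpi^2+2/n$. Under the additional hypotheses for (\ref{tail}), they also give $v\le3F^2$.

\emph{Condition (c), in case (i).} Take $\mathcal T=\{\Gamma(\beta)\le m\}$. Under $Q$, the mean of $\|\beta-\theta\|_1$ is at most $(r+1)/k_m\le1/4$. With probability at least $3/4$ this distance is at most 1, and then $\Gamma(\beta)\le e\kappa\le m$ by Lemma \ref{lip}. On $\mathcal T$ we have $(nm)^8\Gamma(\beta)/k_m\le1$, so Lemma \ref{agree} gives $\pi(Z)\le3e^{-n}$.

Use Theorem \ref{general}(iv) in case (i), and Theorem \ref{general}(i) in case (ii). Because $J\ge|\gamma|\log n+|S|\log p$, bound (\ref{integrate}) with $Y=nd^2+J$ proves (\ref{risk}). Taking $t=n\epsilon^2/77$ and using (\ref{chern}) proves (\ref{tail}).
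\end{proof}

\begin{proof}[Proof of Theorem \ref{iid}]
Take $\xi=\gamma$. The sum in (a) is at most $(1+\sqrt{2\lambda/\delta})^K\le e$. Let $Q$ fix $\gamma$ at the support of $\theta$ and draw $\beta=\theta+\sigma_0z$. We have $\pi(\gamma)\ge\frac34\lambda^r$ and $\sigma_1/\sigma_0\le1/\lambda$. By (\ref{ratio}), condition (b) holds with $N=1+2r\log(1/\lambda)+\|\theta\|_2^2/\sigma_1^2$. Apply Theorem \ref{general}(i) and (\ref{integrate}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{plain}]
Conditions (a) and (b) were verified in both settings. Parts (i) and (ii) follow from Theorem \ref{general}(ii), (iii) and (\ref{integrate}).

For part (iii), the verification of (a) and (\ref{N}) is unchanged, and now $\log k_m\le CH\log(n\kappa)$ at $m=\lceil3\kappa\rceil$. Since $\Gamma(\theta)\le(n\kappa)^H$, the network $\theta$ is uniformly stable with constant $54n^{7/2}\kappa(n\kappa)^H\le k_m$. The same bounds on $v$ follow. By Lemma \ref{agree}, condition (c) holds with $\mathcal T$ equal to the whole space. Conclude as in Theorem \ref{main}.
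\end{proof}

\section{Proofs on Optimality}

The Kullback--Leibler divergence between $f(\cdot|u)$ and $f(\cdot|u')$ is at most $(u-u')^2/2$. Their squared Hellinger distance is $2-2e^{-j}$, where $j=\{\Phi(u)+\Phi(u')\}/2-\Phi((u+u')/2)$. The quantity $j$ increases as $u$ moves away from $u'$, and $\Phi''$ is bounded below on $[-2,2]$. Hence, for a universal $c_0>0$,
\begin{equation}\label{hell}
d^2(p_\mu,p_{\mu'})\ge c_0\int_{|\mu'|\le1}\min\{1,(\mu-\mu')^2\}\,dP_x .
\end{equation}
For an integer $q\ge1$, the triangle wave satisfies $\Lambda(q\Lambda(u))=\Lambda(qu)$, and
\begin{equation}\label{saw}
\Lambda(qu)=q\psi(u)+2q\sum_{j=1}^{q-1}(-1)^j\psi(u-j/q)\qquad(0\le u\le1).
\end{equation}

\subsection{Proof of Theorem \ref{lower}}

We use two standard facts \citep[Chapter 2]{Tsy}. By the Varshamov--Gilbert bound, for $D\ge8$ there are at least $2^{D/8}$ binary words of length $D$ with pairwise Hamming distances at least $D/8$. By Fano's inequality, if $\mathcal M\ge16$ laws are pairwise $\eta$-separated in $d$, and their $n$-fold products have pairwise divergences at most $\frac14\log\mathcal M$, then the minimax squared risk is at least $\eta^2/8$.

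\emph{The connection term.} We store many bits in each weight and extract them with a sawtooth, adapting ideas of \citet{BHLM} and \citet{Tel}. Let $q\ge4$ be a power of 4 and $T$ an integer such that
\begin{equation}\label{qT}
1\le T\le H/8,\qquad qT\le r/16,\qquad q^{9T}\le\kappa .
\end{equation}
Put $\ell=T\log_4q$ and $M=\lfloor r/12\rfloor$. Divide $[-1,1]$ into $M$ equal intervals, with middle halves $I_j$. Divide it also into $\ell$ equal intervals, with middle halves $I'_l$.

For $\omega\in\{0,1\}^{M\times\ell}$, put $u_j=\sum_l\omega_{jl}4^{-l}\in[0,1/3]$. Let $U$ equal $u_j$ on $I_j$, be linear between these intervals, and be constant at the two ends. Let $g_l(u)=\ell\operatorname{dist}(u,I'_l)$, which vanishes on $I'_l$ and is at least 1 on the other $I'_{l'}$. The network has four parts.
\begin{itemize}
\item Layers 1 and 2 compute $U(x^{(1)})$ and all $g_l(x^{(2)})$. The function $U$ is a constant plus $2(M-1)$ ReLU terms with coefficients of size at most $M$. Each $g_l$ has two ReLU terms with coefficient $\ell$. This takes at most $6M+6\ell$ connections.
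\item Layers 3 and 4 compute $Y=\sum_l4^{l-\ell}\psi\{U(x^{(1)})-g_l(x^{(2)})\}\in[0,1]$, with $3\ell$ connections.
\item The next $2T$ layers apply (\ref{saw}) $T$ times and give $Y'=\Lambda(4^\ell Y)$, with at most $3qT$ connections.
\item Two layers compute $\mu_\omega=\alpha\{\psi(3Y'-1)-\psi(3Y'-2)\}\in[0,\alpha]$, where $0<\alpha\le1$. Any remaining layers pass this value on with weight 1. This takes at most $H$ connections.
\end{itemize}
Since $\ell\le qT/4$, the total is at most $r/2+6qT+H\le r$. All weights and biases are bounded by $n$. Multiplying the row sums gives
\[
\Gamma\le16n^2(2q^2)^T\le16n^2\kappa^{1/3}.
\]
By Lemma \ref{stable}(i), the network is uniformly stable with constant $576n^{11/2}\kappa^{1/3}$. This is at most $\kappa$ for large $n$, because $\kappa\ge n^9$. Thus $\mu_\omega\in\mathcal F$.

On $I_j\times I'_l$ we have $Y'=\Lambda(4^lu_j)$. This lies in $[0,1/3]$ if $\omega_{jl}=0$ and in $[2/3,1]$ if $\omega_{jl}=1$. So $\mu_\omega=\alpha\omega_{jl}$ on this rectangle, which has probability $1/(4M\ell)$. By the Varshamov--Gilbert bound and (\ref{hell}), we obtain at least $2^{M\ell/8}$ laws with pairwise $d^2\ge c_0\alpha^2/32$. Their $n$-fold divergences are at most $n\alpha^2/2$. Take $\alpha^2$ to be a small constant times $\min(1,M\ell/n)$. Fano's inequality gives a lower bound of order $\min(1,r\ell/n)$.

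It remains to choose $(q,T)$. With $T=1$ and $q$ the largest power of 4 not exceeding $r/16$, we get $\ell\gtrsim a\log n$. Alternatively, let $q$ be the largest power of 4 not exceeding $r/(2H)$, and let
\[
T=\min\{\lfloor H/8\rfloor,\ \lfloor\log\kappa/(9\log q)\rfloor\}.
\]
Then $\ell\gtrsim\min\{H\log(r/H),\log\kappa\}$. Both choices satisfy (\ref{qT}), and the better one gives the connection term.

\emph{The input term.} If $p\le n^2$, then $s\log p\le r\log n$, and the previous bound suffices. Let $p>n^2$. Form $s$ disjoint blocks of $B=\lfloor p/s\rfloor\ge\sqrt p$ inputs, and consider sets $S$ with one input from each block. At most $2^sB^{s/2}$ such sets differ from a given one in at most $s/2$ blocks. For large $n$, greedy selection therefore yields at least $(\sqrt B/2)^s\ge p^{s/8}$ sets with $s\le|S\triangle S'|\le2s$ for all distinct pairs.

Put $\mu_S=\alpha s^{-1/2}\sum_{j\in S}x^{(j)}$, with $\alpha\le1/6$. To compute it, pass $\psi(s+\sum_{j\in S}x^{(j)})$ through the hidden layers and apply an affine map. This uses $s+H+1\le r$ connections and has gain at most $s$. By Lemma \ref{stable}(i), $\mu_S\in\mathcal F$.

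For $g=\mu_S-\mu_{S'}$ we have $\alpha^2/3\le Eg^2\le2\alpha^2/3$ and $Eg^4\le3(Eg^2)^2$. The event $\max(|\mu_S|,|\mu_{S'}|)>1$ has probability at most $2\alpha^2/3$. By the Cauchy--Schwarz inequality, it contributes at most $\alpha^3\le\alpha^2/6$ to $Eg^2$. Outside it $|g|\le2$, so (\ref{hell}) gives $d^2\ge c_0\alpha^2/24$. The $n$-fold divergences are at most $n\alpha^2/3$. Take $\alpha^2$ to be a small constant times $\min(1,s\log p/n)$ and apply Fano's inequality. The larger of the two lower bounds proves the theorem. \qed

\subsection{Proof of Theorem \ref{fail}}

In (a), formula (\ref{saw}) represents $\mu^*$ with $r\le3q$, $s=1$, weights at most $2q$ and gain at most $2q^2$. In (b), a single path represents it with $r=H+1$ and gain 1. The stated values of $\epsilon_n$ follow.

Now take an i.i.d.\ prior satisfying (\ref{their}). Let $X_0=\sum_{c\notin\gamma}|\beta_c|$ and $X_1=\sum_{c\in\gamma}|\beta_c|$. Since $K\lambda\to0$ and $K\sigma_0\to0$, the event $\{\gamma=\emptyset,\ X_0\le1\}$ eventually has prior probability at least $1/2$. On it $|\mu_\beta|\le1$. Lemma \ref{den} with $t=4n$ gives $\int R\,d\pi\ge e^{-8n}/2$ with probability tending to one. Consequently, any event of prior probability $O(e^{-9n})$ has expected posterior probability tending to zero.

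Put $k_0=\lceil9n/\{\tau(H\log n+\log p)\}\rceil$. For large $n$, $\pi(|\gamma|\ge k_0)\le(K\lambda)^{k_0}\le e^{-9n}$. By this and (\ref{gauss}) below, it suffices to consider networks with
\[
|\gamma|<k_0,\qquad X_1\le6\sqrt n\,k_0\sigma_1,\qquad X_0\le6\sqrt n\,K\sigma_0 .
\]
Let $V=n^{3/2}\sigma_1/H\to\infty$. Then $X_0=O(V^{-H})$, and $\|\beta\|_1\le V$ because $k_0=o(n/H)$. Let $\bar\mu$ be the network obtained by deleting the connections outside $\gamma$. Delete them one layer at a time. Inputs to layer $h$ are bounded by $V^{h-1}$, and later layers amplify a change by at most $V^{H-h}$. Thus $\|\mu_\beta-\bar\mu\|_\infty\le X_0V^{H-1}\to0$.

In (b), $k_0<H$. Some weight matrix of $\bar\mu$ vanishes, so $\bar\mu$ is constant. It differs from $\mu^*$ by at least $1/4$ with $P_x$-probability at least $1/2$.

In (a), $k_0=O(n^{1/4})$. With the other coordinates fixed, $\bar\mu$ has fewer than $k_0$ breakpoints in $x^{(1)}$. It is therefore affine on all but at most $k_0$ of the $\lfloor q/2\rfloor$ complete periods of $\mu^*$. For $u\in[0,1/2]$,
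\[
\Lambda(u)-2\Lambda(u+3/4)+\Lambda(u+3/2)\le-1,
\]
whereas this second difference vanishes for an affine function. At one of the three points the error is at least $1/4$. Hence $|\bar\mu-\mu^*|\ge1/4$ on at least a quarter of each such period.

In both cases, for large $n$, $|\mu_\beta-\mu^*|\ge1/5$ with $P_x$-probability at least $1/5$. Then (\ref{hell}) gives $d^2\ge c_0/125$. \qed

\section{Perturbation Bounds for Sparse DNNs}

Let $X=\sum_c\sigma_c|z_c|$, with standard normal $z_c$, and let $\Sigma=\sum_c\sigma_c$. Jensen's inequality gives $E\phi(X)\le E\phi(\Sigma|z_1|)$ for every convex $\phi$ on $[0,\infty)$. Since $Ee^{z_1^2/4}=\sqrt2$ and $Ez_1^2e^{2|z_1|}\le10e^2<81$, we obtain
\begin{equation}\label{gauss}
EX^2\le\Sigma^2,\qquad P(X>2\sqrt u\,\Sigma)\le\sqrt2e^{-u},\qquad EX^2e^{2X}\le81\Sigma^2\ \text{ if }\Sigma\le1 .
\end{equation}

\begin{lemma}\label{lip}
Assume A.1 and A.3. For any two networks $\beta$ and $\theta$, put $\eta=\|\beta-\theta\|_1$ and $A=1+|\psi(0)|+\|\theta\|_\infty$. Then
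\[
\Gamma(\beta)\le e^\eta\Gamma(\theta),\qquad \|\mu_\beta-\mu_\theta\|_\infty\le HA\,\Gamma(\theta)\,\eta e^\eta .
\]
\end{lemma}

\begin{proof}
Let $\rho_h\ge1$ be the $h$th factor of $\Gamma(\theta)$, and let $\eta_h$ be the part of $\eta$ in layer $h$. The $h$th factor of $\Gamma(\beta)$ is at most $\rho_h(1+\eta_h)$, which proves the first bound.

Let $o_h$ be the larger of 1 and the largest absolute output of layer $h$ under $\beta$. Then $o_0=1$ and $o_h\le\rho_h(1+\eta_h)o_{h-1}+A$. By induction, $o_{h-1}\le hAe^\eta\rho_1\cdots\rho_{h-1}$. Replace the layers of $\theta$ by those of $\beta$ in increasing order. Step $h$ changes the output by at most $\eta_ho_{h-1}\rho_{h+1}\cdots\rho_H$. Sum over $h$.
\end{proof}

\begin{lemma}\label{agree}
Assume A.1 and A.3, and use the hierarchical prior with either choice of $k_m$. Given any label with $|\gamma|\le n$, with probability at least $1-3e^{-n}$,
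\[
\Gamma(\beta)\le(nm)^{3H},\qquad \sqrt n\,\|\mu_\beta-\mu_{\beta'}\|_\infty\le(nm)^8\Gamma(\beta)/k_m .
\]
\end{lemma}

\begin{proof}
By (\ref{gauss}), with the stated probability,
\[
\|\beta\|_1\le2\sqrt n(nm+1)\le(nm)^3,\qquad \|\beta-\beta'\|_1\le2\sqrt{2n}\,(n+1)/k_m\le(nm)^2/k_m\le1 .
\]
The first claim follows. For the second, apply Lemma \ref{lip} around $\beta$, using $A\le(nm)^4$ and $e\sqrt nH\le(nm)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stable}]
Let $\eta=\|\theta^{[k]}-\theta\|_1$. The noise standard deviations sum to at most $(r+1)/k$. Part (i) follows from Lemma \ref{lip} and the last bound in (\ref{gauss}).

For part (ii), fix $x$ and $k\ge8n^5$. The noise variances sum to at most $\chi=(r+1)/k^2\le1/H$. Let $u$ and $\tilde u$ be the pre-activations of a unit under $\theta$ and $\theta^{[k]}$. Taking expectations over signs and noise, let $M_h$ and $e_h$ be the maxima of $E\tilde u^2$ and $E(\tilde u-u)^2$ in layer $h$. The pair $(u,\tilde u)$ has the same law as $(-u,-\tilde u)$, and ReLU satisfies
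\[
\{\psi(\tilde u)-\psi(u)\}^2+\{\psi(-\tilde u)-\psi(-u)\}^2\le(\tilde u-u)^2 .
\]
Thus $E\psi(\tilde u)^2\le M_h/2$ and $E\{\psi(\tilde u)-\psi(u)\}^2\le e_h/2$. The connections into a unit and their noises are centered, mutually independent, and independent of earlier layers. With $M_0=2$ and $e_0=0$, it follows that
\[
M_h\le(1+\chi/2)M_{h-1}+2,\qquad e_h\le e_{h-1}+\chi\max(1,M_{h-1}/2).
\]
Hence $M_h\le4(h+1)$ and $e_H\le2H^2\chi\le4n^3/k^2$. Integrate over $x$ and apply Markov's inequality to the signs. The probability that stability fails for some $k\ge8n^5$ is at most $\sum_{k\ge8n^5}4n^4/k^2\le1/n$.

For part (iii), all inputs and activations are bounded by 1. If $\eta\le1$, induction over the layers shows that every hidden unit with a nonzero outgoing weight keeps its value. The output then changes by at most $\eta$. If $\eta>1$, it changes by at most $2\|\theta\|_1+\eta$. In either case the change is at most $(2\|\theta\|_1+1)\eta$, and the first bound in (\ref{gauss}) completes the proof.
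\end{proof}

\end{document}
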